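\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\title{Lower bounds and a power-of-two resonance for pseudoinverse-free greedy block nonlinear Kaczmarz methods at multiple roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The methods NGABK and MRNABK of Lv, Bao, Xing and Li converge linearly under a cone condition and a rank condition, and they were observed to work well on a singular problem. We study their local complexity for square systems $f_i=h_i^{p_i}$, where $h$ is $C^2$ with nonsingular Jacobian at the root and the threshold of MRNABK is fixed in $(0,1)$. Both methods converge linearly if the multiplicities $p_i$ are equal. Otherwise they reach the error $\eps$ in $O(\eps^{-2(p_{\max}/p_{\min}-1)})$ iterations, and this exponent is attained for every pair $p_{\min}<p_{\max}$.

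For a generic system of one simple equation and one equation of multiplicity $q\ge2$ we find a resonance. MRNABK needs $\Theta(\eps^{-q})$ iterations if $q$ is a power of two and an explicit constant lies in an interval set by the threshold, and it converges linearly otherwise. In each dimension $n\ge3$, for suitable multiplicities and an open set of maps $h$, both methods need $\Omega(\eps^{-2})$ iterations, while their pseudoinverse counterparts need polylogarithmically many. These two results hold for all starting points near the root outside a set of density zero at the root.
\end{abstract}

\section{Introduction}
We are concerned with solving a square system of nonlinear equations
\begin{equation}
f(x)=0,\qquad f=(f_1,\dots,f_n)^T:\R^n\to\R^n,
\end{equation}
near a root $x_*$ at which the Jacobian $f'$ may be singular. Such roots occur when an equation has a repeated factor, as in the singular Broyden problem and in Powell's singular function.

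Kaczmarz methods use a few equations in each iteration. For linear systems they have been combined with random selection \cite{SV}, greedy selection \cite{BW} and averaging over a block of rows \cite{Nec,CH}. Tight bounds for the classical linear method are given in \cite{YD}. Nonlinear single-row methods are analyzed in \cite{WLBG}, and greedy nonlinear block methods that use a pseudoinverse in \cite{ZL,ZWZ}.

Lv, Bao, Xing and Li \cite{LBXL} removed the pseudoinverse. Their methods NGABK and MRNABK select a block $\tau_k$ of large residuals and set
\begin{equation}\label{iter}
x_{k+1}=x_k-\frac{\eta_k^Tf(x_k)}{\|f'(x_k)^T\eta_k\|^2}\,f'(x_k)^T\eta_k,\qquad
\eta_k=\sum_{i\in\tau_k}f_i(x_k)e_i .
\end{equation}
They give a contraction estimate when $f'$ has full column rank and the tangential cone condition
\begin{equation}\label{tcc}
|f_i(x)-f_i(x')-\nabla f_i(x)^T(x-x')|\le\xi\,|f_i(x)-f_i(x')|
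\end{equation}
holds for all $i$ with $\xi<1/2$. From experiments on the singular Broyden problem they also conclude that the methods cope well with a singular Jacobian.

Later papers added weights and step sizes \cite{XY} and momentum \cite{JBXL,DWZ}. The rates in \cite{XY,DWZ} again rest on \eqref{tcc}, although \cite{DWZ} weakens the rank condition. The single-row method has also been studied under convexity assumptions \cite{GC}. Newton's method at singular roots has a developed theory \cite{Gr}, but we know of no published rate, upper or lower, for \eqref{iter} at the singular roots treated here.

In this paper we determine how far the linear rate extends to systems $f_i=h_i^{p_i}$ with $h'(x_*)$ nonsingular and $p_1\le\dots\le p_n$. The singular Broyden problem has all $p_i=2$. Let $N(\eps)$ be the number of iterations needed to reach the error $\eps$ from a point near $x_*$, and fix the threshold $\varrho\in(0,1)$ of MRNABK.
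\begin{itemize}
\item Let $f=(h_1,h_2^q)$ with $q\ge2$, and assume two nondegeneracy conditions. There is an explicit number $T$, nonzero exactly when $q$ is a power of two, such that MRNABK has
\[
N(\eps)=\Theta(\eps^{-q})\ \text{ if }T^2\in(\varrho,1/\varrho),\qquad
N(\eps)=\Theta(\log(1/\eps))\ \text{ if }T^2\notin[\varrho,1/\varrho].
\]
This holds for all starting points outside a set of density zero at $x_*$ (Theorem~\ref{thm:res}). Thus a triple equation can be exponentially easier than a double one.
\item For $n\ge3$ and suitable multiplicities, the resonance forces a power law on both NGABK and MRNABK, for an open set of maps $h$ and again outside a set of starting points of density zero (Theorem~\ref{thm:dim}). The same selection rules with a pseudoinverse step or a normalized average have polylogarithmic complexity (Theorem~\ref{thm:poly}).
\item Both methods converge linearly if $p_1=p_n$. Otherwise $N(\eps)=O(\eps^{-2(p_n/p_1-1)})$ (Theorem~\ref{thm:up}), and for every pair $p_1<p_n$ some system and starting point attain this bound (Theorem~\ref{thm:sharp}).
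\end{itemize}
The resonance arises as follows. At distance $\delta$ from the root, a step on the multiple equation disturbs the simple one by about $\delta$. Steps on the simple equation then reduce its residual to the orders $\delta^2,\delta^4,\delta^8,\dots$. If one of these matches the order $\delta^q$ of the other residual, both equations can enter the block. The averaged step then zigzags for about $\delta^{-q}$ iterations before the nonlinearity releases it.

Section~\ref{s2} fixes the notation and Section~\ref{s3} describes the methods. Upper bounds are proved in Section~\ref{s4} and lower bounds in Section~\ref{s5}. Section~\ref{s6} gives examples and Section~\ref{s7} concludes.

\section{Notations and preliminaries}\label{s2}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $B(z,r)$ for a closed ball, $A^\dagger$ for the pseudoinverse and $\Lip$ for the Lipschitz constant. A subscript $I\subseteq[n]$ selects components or rows. For a sequence of iterates,
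\[
N(\eps)=\min\{k:\|x_k-x_*\|\le\eps\}.
\]
Estimates of $N(\eps)$ refer to $\eps\to0$ with the system and $x_0$ fixed.

\begin{definition}
Let $1\le p_1\le\dots\le p_n$ be integers. The point $x_*$ is a \emph{root of type} $p=(p_1,\dots,p_n)$ if $f_i=h_i^{p_i}$ near $x_*$, where $h$ is $C^2$, $h(x_*)=0$ and $h'(x_*)$ is nonsingular.
\end{definition}

If some $p_i\ge2$, then $f'(x_*)$ is singular. Condition \eqref{tcc} fails as well: taking $x'=x_*$ and $x\to x_*$ along $\nabla h_i(x_*)$ forces $\xi\ge p_i-1$.

The methods below commute with translations and orthogonal changes of variables. We therefore assume that $x_*=0$ and that $L=h'(0)$ is lower triangular, with rows $a_i^T$. Up to signs of columns, $L$ is the Cholesky factor of $h'(x_*)h'(x_*)^T$.

All lemmas concern points in a sufficiently small neighborhood of $0$. There $h$ is bi-Lipschitz and $\|h'(x)^Tw\|\asymp\|w\|$. The positive constants $c,C$, and those implied by $\asymp$ in the lemmas, depend only on $h$, $p$ and $\varrho$. A term $o(1)$ tends to zero uniformly as the points involved tend to $0$.

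We use the local coordinates $y(x)=L^{-1}h(x)$ and put $d_j(x)=\|y_{[j]}(x)\|$. Let $\pi_j(x)$ be the point with $y$-coordinates $(0,\dots,0,y_{j+1}(x),\dots,y_n(x))$. Since $y'(0)$ is the identity and $L$ is triangular,
\begin{equation}\label{coord}
\begin{gathered}
y(x')-y(x)=x'-x+o(\|x'-x\|),\qquad d_j(x)\asymp\|h_{[j]}(x)\|,\\
h_{[j]}(\pi_j(x))=0,\qquad \|x-\pi_j(x)\|=(1+o(1))\,d_j(x).
\end{gathered}
\end{equation}
We need the following case of the $C^{1,1}$ extension theorem of Whitney and Glaeser.

\begin{lemma}[\cite{Wh,Gl}]\label{whitney}
Let $E\subset\R^n$ be closed, and let $g:E\to\R^n$ satisfy
\[
\|g(x)-g(x')\|\le M\|x-x'\|,\qquad |g(x)^T(x-x')|\le M\|x-x'\|^2\qquad(x,x'\in E).
\]
Then there is $\psi\in C^1(\R^n)$ with $\psi=0$ and $\nabla\psi=g$ on $E$, and with $\Lip(\nabla\psi)\le C_nM$, where $C_n$ depends only on $n$.
\end{lemma}

\section{Greedy block nonlinear Kaczmarz methods}\label{s3}
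The following scheme contains the methods of \cite{LBXL} and those with which we compare them.

\begin{algo}\label{alg}
Given $x_0$ and $\varrho\in(0,1]$, repeat the following for $k=0,1,\dots$ while $f(x_k)\ne0$. All functions are evaluated at $x_k$.
\begin{enumerate}
\item Choose a nonempty block $\tau_k\subseteq\{i:f_i^2\ge\varrho\|f\|_\infty^2\}$.
\item Set $x_{k+1}=x_k+\Delta_k$, where $\Delta_k$ is one of the following steps.
\begin{itemize}
\item[(A)] The averaged step \eqref{iter}.
\item[(W)] The step \eqref{iter} with $\eta_k=\sum_{i\in\tau_k}f_i\|\nabla f_i\|^{-2}e_i$.
\item[(P)] The pseudoinverse step $-(f'_{\tau_k})^\dagger f_{\tau_k}$.
\end{itemize}
\end{enumerate}
\end{algo}

MRNABK uses (A) with the whole set in line 1. NGABK uses (A) with
\begin{equation}\label{ng}
\tau_k=\bigl\{i:f_i^2\ge\tfrac12(\|f\|_\infty^2+\|f\|^2/n)\bigr\},
\end{equation}
which is admissible for $\varrho=1/2$. The method RB-CNK of \cite{ZL} uses (P) with \eqref{ng}, and RD-CNK \cite{ZL} uses a single index from \eqref{ng}. Step (W) is the equal-weight extrapolated step in the family of \cite{XY}. For a single index the three steps coincide.

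\begin{remark}
The steps are well defined near a root of type $p$. Indeed, a selected index has $h_i\ne0$, so the selected gradients $\nabla f_i=p_i(f_i/h_i)\nabla h_i$ are linearly independent. Line 1 also gives
\begin{equation}\label{G}
|h_l|\le C|h_i|^{p_i/p_l}\qquad(i\in\tau_k,\ l\in[n]).
\end{equation}
\end{remark}

\section{Convergence analysis}\label{s4}
Throughout this section $0$ is a root of type $p$. The first lemma isolates the difference between (A) and the other two steps.

\begin{lemma}\label{step}
A step of Algorithm~\ref{alg} with block $\tau$ has the form $\Delta=-(h'_\tau)^Tw$, where
\begin{equation}\label{w}
w^Th_\tau\ge(1-o(1))\|\Delta\|^2,\qquad \sum_{i\in\tau}|w_ih_i|\le C\|\Delta\|^2 .
\end{equation}
Moreover, $\|\Delta\|\asymp\min_{i\in\tau}|h_i|$ for {\rm(A)}, and $\|\Delta\|\asymp\max_{i\in\tau}|h_i|$ for {\rm(W)} and {\rm(P)}.
\end{lemma}
\begin{proof}
All sums run over $\tau$. For (A) and (W) put $\mu_i=\eta_if_i>0$ and $\alpha=\sum\mu_i/\|f'^T\eta\|^2$. Then $w_ih_i=\alpha p_i\mu_i$ and $\|\Delta\|^2=\alpha\sum\mu_i$, which gives \eqref{w}. Also
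\[
\|\Delta\|=\frac{\sum\mu_i}{\|\sum p_i(\mu_i/h_i)\nabla h_i\|}\asymp\frac{\sum\mu_i}{\sum\mu_i/|h_i|}.
\]
For (A) the numbers $\mu_i=f_i^2$ are comparable to each other, and for (W) we have $\mu_i\asymp h_i^2$. This gives the two lengths.

For (P), $\Delta$ is the minimum-norm solution of $\nabla h_i^T\Delta=-h_i/p_i$, $i\in\tau$. Hence $\Delta=-(h'_\tau)^Tw$ with $\|w\|\asymp\|\Delta\|\asymp\|h_\tau\|$ and $\|\Delta\|^2=\sum w_ih_i/p_i$. Let $\bar p=\max_{i\in\tau}p_i$. By \eqref{G}, $h_i=o(\|h_\tau\|)$ whenever $p_i<\bar p$. So $w^Th_\tau=(\bar p+o(1))\|\Delta\|^2$, and \eqref{w} follows.
\end{proof}

In \cite{LBXL} the cone condition makes the distance to the root decrease. Without that condition we correct the squared distance, so that its gradient becomes tangent to the level surfaces $h_i=h_i(z)$. Whitney-type extensions with gradients tangent to given subspaces were used by Kirchheim, Kopeck\'a and M\"uller \cite{KKM} to study products of projections, and we borrow this idea.

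\begin{lemma}\label{lyap}
For $z$ near $0$ and small $r>0$ there is $\phi\in C^1(\R^n)$ with $\phi(z)=0$, $\nabla\phi(z)=0$ and $\Lip(\nabla\phi)\le Cr$, such that $V(x)=\frac12\|x-z\|^2+\phi(x)$ and $\bar h=h-h(z)$ satisfy
\[
|\nabla h_i(x)^T\nabla V(x)-\bar h_i(x)|\le Cr\,|\bar h_i(x)|\qquad(x\in B(z,r),\ i\in[n]).
\]
\end{lemma}
\begin{proof}
Let $Q$ be the local preimage under $\bar h$ of a closed cube centered at $0$, chosen so that $B(z,r)\subseteq Q\subseteq B(z,Cr)$. Put $Q_I=\{x\in Q:\bar h_I(x)=0\}$. Setting the coordinates $\bar h_J$ of a point $x\in Q_I$ to zero gives a point of $Q_{I\cup J}$ within distance $C\|\bar h_J(x)\|$ of $x$.

Call $\phi$ admissible if it has the first three properties in the lemma. For admissible $\phi$ the defect
\[
D(x)=h'(x)\bigl(x-z+\nabla\phi(x)\bigr)-\bar h(x)
\]
vanishes at $z$ and is $Cr$-Lipschitz on $Q$. This is because $h'(x)(x-z)-\bar h(x)$ has derivative $h''(x)[x-z,\cdot]=O(r)$, and $h'\nabla\phi$ is $Cr$-Lipschitz.

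For $m=n,n-1,\dots,1$ we construct an admissible $\phi$ such that $D_I=0$ on $Q_I$ whenever $|I|\ge m$. The constant $C$ may grow at each of these $n$ stages. For $m=n$ take $\phi=0$, since $Q_{[n]}=\{z\}$. Given the function for $m+1$, define
\[
g_I(x)=-h'_I(x)^\dagger D_I(x)\qquad(x\in Q_I,\ |I|=m).
\]
The field $g_I$ is $Cr$-Lipschitz and vanishes on $Q_J$ for every $J\supsetneq I$.

If $x,x'\in Q_I$, then $h'_I(x)(x-x')=O(\|x-x'\|^2)$. Since $g_I(x)$ lies in the row space of $h'_I(x)$ and has norm $O(r^2)$, we get $|g_I(x)^T(x-x')|\le Cr\|x-x'\|^2$. If $x\in Q_I$ and $x'\in Q_J$ with $|J|=m$ and $J\ne I$, then
\[
\|g_I(x)\|\le Cr\operatorname{dist}(x,Q_{I\cup J})\le Cr\|\bar h_J(x)-\bar h_J(x')\|\le Cr\|x-x'\|,
\]
and the same bound holds for $g_J(x')$.

Thus the $g_I$ define a single field on $E=\bigcup_{|I|=m}Q_I$, which vanishes at $z$ and satisfies the hypotheses of Lemma~\ref{whitney} with $M=Cr$. Replace $\phi$ by $\phi+\psi$. On $Q_I$ with $|I|=m$ this changes $D_I$ into $D_I+h'_Ig_I=0$. On $Q_J$ with $|J|>m$ it leaves $D$ unchanged. This completes the induction.

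For $m=1$, the $Cr$-Lipschitz function $D_i$ vanishes on $Q_{\{i\}}$. Hence $|D_i|\le Cr|\bar h_i|$ on $Q$.
\end{proof}

\begin{lemma}\label{fejer}
Let consecutive steps of Algorithm~\ref{alg} lead from $x$ to $x'$, and let $S$ be the sum of their squared lengths. Suppose that $x$ and $z$ are near $0$ and that $h_i(z)=0$ for every index used in these steps. Then, with $R=\|x-z\|$,
\[
\tfrac12S-CR^3\le R^2-\|x'-z\|^2\le CS+CR^3 .
\]
\end{lemma}
\begin{proof}
Take $V$ from Lemma~\ref{lyap} with $r=2R$, so that $2V=(1+O(R))\|\cdot-z\|^2$ on $\R^n$. For a step $\Delta$ starting at $x_k\in B(z,r)$ we have
\[
V(x_k+\Delta)-V(x_k)=-\sum_{i\in\tau_k}w_ih_i(1+O(R))+\tfrac12(1+O(R))\|\Delta\|^2 .
\]
By \eqref{w} this lies between $-C\|\Delta\|^2$ and $-\frac14\|\Delta\|^2$. So $V$ decreases, and by induction the iterates stay in $B(z,r)$. Summing over the steps proves the lemma.
\end{proof}

With $z=0$ we see that the iterates stay near the root, and that
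\begin{equation}\label{mono}
\|x_l\|\le(1+C\|x_k\|)\|x_k\|\le2\|x_k\|\qquad(l\ge k).
\end{equation}

\begin{lemma}\label{run}
Let consecutive steps with blocks in $[j]$ lead from $x$ to $x'$. Let $S$ be the sum of their squared lengths, and let $d=d_j(x)$. Then
\begin{itemize}
\item[\rm(a)] $\|x'-x\|\le Cd$ and $S\le Cd^2$;
\item[\rm(b)] $y_l(x')-y_l(x)=o(d)$ for $l>j$;
\item[\rm(c)] there is a constant $c_1>0$ such that $S\le c_1d^2$ implies $d_j(x')\ge d/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Lemma~\ref{fejer} with $z=\pi_j(x)$.

For (b), fix $\lambda\ge1$ and $v=\pm e_l$, and put $\bar x=x-\lambda dv$ and $z=\pi_j(\bar x)$. By \eqref{coord}, $\|\bar x-z\|\le2d$ once $x$ is close enough to $0$. Lemma~\ref{fejer} gives $\|x'-z\|^2\le\|x-z\|^2+C\lambda^3d^3$, and hence $(x'-x)^T(x-z)\le C\lambda^3d^3$. Inserting $x-z=\lambda dv+(\bar x-z)$ and using (a), we obtain
\[
v^T(x'-x)\le Cd/\lambda+C\lambda^2d^2 .
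\]
Since $\lambda$ is arbitrary, (b) follows from \eqref{coord}.

For (c), take $z=\pi_j(x)$ again. For small $c_1$, Lemma~\ref{fejer} gives $\|x'-z\|^2\ge d^2/2$, while (b) gives $\|x'-z\|=d_j(x')+o(d)$.
\end{proof}

\begin{theorem}\label{thm:up}
Let $x_*$ be a root of type $p$ and let $\theta=p_n/p_1$. If $x_0$ is close enough to $x_*$, then Algorithm~\ref{alg} converges to $x_*$, and
\[
N(\eps)=O(\log(1/\eps))\ \text{ if }\theta=1,\qquad N(\eps)=O(\eps^{-2(\theta-1)})\ \text{ if }\theta>1 .
\]
In particular this holds for NGABK and MRNABK.
\end{theorem}
\begin{proof}
Divide the iteration into \emph{phases}: a phase that starts at an iterate of norm $R$ ends at the first iterate of norm at most $R/2$. During the phase some $|h_l|$ is at least $cR$, so by \eqref{G} every selected index has
\begin{equation}\label{floor}
|h_i|\ge cR^\theta .
\end{equation}
By Lemma~\ref{step} each step has length at least $cR^\theta$. By Lemma~\ref{fejer} the squared lengths add up to at most $3R^2$. So the phase has at most $CR^{2-2\theta}$ steps. Sum over the phases with $R>\eps$. Convergence follows from \eqref{mono}.
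\end{proof}

\begin{theorem}\label{thm:poly}
Let $x_*$ be a root of type $p$ with $s$ distinct multiplicities. Put $s'=s-1$ if $p_1=1<p_2$, and $s'=s$ otherwise. If Algorithm~\ref{alg} uses {\rm(W)}, {\rm(P)} or single indices, and $x_0$ is close enough to $x_*$, then $N(\eps)=O(\log^{s'}(1/\eps))$.
\end{theorem}
\begin{proof}
Let $n_1<\dots<n_s=n$ be the last indices of the groups of equal multiplicity, and let $n_0=0$. Fix a phase with initial norm $R$. Let $M_j$ be the largest number of consecutive steps in this phase with blocks in $[n_j]$, so that $M_0=0$.

In such a run, call a step \emph{main} if its block is not contained in $[n_{j-1}]$. By \eqref{G} and Lemma~\ref{step}, a main step has length at least $c\,d_{n_j}$. By Lemma~\ref{run}(a), from any point of the run at most $C$ main steps occur before $d_{n_j}$ is halved. At every step of the run, $cR^\theta\le d_{n_j}\le CR$ by \eqref{floor} and \eqref{mono}, and $d_{n_s}\asymp R$. Therefore
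\[
M_j\le C\log(1/R)\,(M_{j-1}+1)\quad(j<s),\qquad M_s\le C(M_{s-1}+1).
\]
If $p_1=1<p_2$, a step with block $\{1\}$ replaces $h_1$ by $O(h_1^2)$, and \eqref{floor} gives $M_1\le C$. In both cases the phase has $O(\log^{s'-1}(1/R))$ steps. There are $O(\log(1/\eps))$ phases with $R>\eps$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:poly} covers RB-CNK and RD-CNK, two of the methods against which \cite{LBXL} is tested. A polylogarithmic bound that likewise comes from alternating many short steps with one long step is proved in \cite{DDJ} for gradient descent under fourth-order growth.
\end{remark}

\section{Lower bounds}\label{s5}
From now on the method is NGABK or MRNABK. Up to and including Theorem~\ref{thm:dim} we assume $n\ge2$ and
\begin{equation}\label{H}
\begin{gathered}
1=p_1<p_2<\dots<p_n,\qquad L_{j,j-1}\ne0\quad(2\le j\le n),\\
\kappa:=\frac{a_1^T\nabla^2h_1(0)\,a_1}{2\|a_1\|^4}\ne0 .
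\end{gathered}
\end{equation}
The conditions on $h$ are open and dense, and they imply $a_1^Ta_2=L_{11}L_{21}\ne0$. Put $q=p_2$ and $\gamma_j=L_{jj}^2/\|a_j\|^2\in(0,1]$, and define
\begin{equation}\label{T}
T=\begin{cases}
|\kappa|^{q-1}\left|\dfrac{a_1^Ta_2}{(q-\gamma_2)\|a_2\|^2}\right|^{q}&\text{if $q$ is a power of two},\\[2mm]
0&\text{otherwise}.
\end{cases}
\end{equation}
Let $\varrho_*=\varrho$ for MRNABK and $\varrho_*=(n+1)/(2n-1)$ for NGABK. We call the root \emph{resonant} if
\[
\varrho_*<T^2<1/\varrho_* .
\]
The number $\varrho_*$ is the threshold that acts between the first two equations. If $f_l=o(f_2)$ for $l\ge3$ and $(f_1/f_2)^2$ lies in a fixed compact subset of $(\varrho_*,1/\varrho_*)$, then the block is $\{1,2\}$. For NGABK this follows by rearranging \eqref{ng}.

\begin{definition}
A starting point is \emph{exceptional} if the equation $f_n$ is never selected.
\end{definition}

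For an exceptional point, Lemma~\ref{run}(b) with $j=n-1$ and $x'\to0$ gives $y_n(x_0)=o(\|x_0\|)$. So the exceptional points lie in a cusp around a hyperplane. They have density zero at the root, meaning that their relative outer measure in $B(0,r)$ tends to zero with $r$.

A step with block $\tau$ has \emph{level} $j=\max\tau$. Its \emph{size} is the value $\delta=|h_j|$ at its starting point. For $j\ge2$, \eqref{G} shows that at this point
\begin{equation}\label{level}
d_{j-1}\le C\delta^{p_j/p_{j-1}},\qquad h_j=L_{jj}y_j+o(\delta),\qquad d_j\asymp\delta .
\end{equation}
A \emph{$j$-cycle} consists of a step of level $j\ge2$ and all the steps of lower level that directly follow it. Its size is that of its first step. It is \emph{pure} if its first block is $\{j\}$, and \emph{mixed} otherwise.

\begin{lemma}\label{cycle}
A $j$-cycle of size $\delta$ starting at $x$ is finite and ends at a point $x'\ne0$ with $d_{j-1}(x')=o(\delta)$. At all its points, $|f_l|\le C\delta^{p_j}$ for $l\ge j$.
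\begin{itemize}
\item[\rm(a)] If the cycle is mixed, then $h_j(x')=(1+o(1))h_j(x)$, and its squared step lengths add up to at most $C\delta^{2p_j/p_{j-1}}$.
\item[\rm(b)] If the cycle is pure, then $h_j(x')=(1-\gamma_j/p_j+o(1))h_j(x)$. It contains a step of level $j-1$, and the first such step has size $\asymp\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{run}(a) the cycle stays within $C\delta$ of $x$. Together with \eqref{G} this gives $|h_l|\le C\delta^{p_j/p_l}$ for $l\ge j$, which is the bound on $f_l$.

Suppose that the cycle is mixed, and put $\delta'=\delta^{p_j/p_{j-1}}$. By Lemma~\ref{step} and \eqref{level}, the first step has length $O(\delta')$ and leaves $d_{j-1}=O(\delta')$. By Lemma~\ref{run}(a), applied with $j-1$, the remaining steps move the point by $O(\delta')$ and their squared lengths add up to $O(\delta'^2)$.

Suppose that the cycle is pure. Its first step is $-h_j(x)a_j/(p_j\|a_j\|^2)+o(\delta)$, after which
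\begin{equation}\label{kick}
L_{jj}y_j=\Bigl(1-\frac{\gamma_j}{p_j}\Bigr)h_j(x)+o(\delta),\qquad
y_{j-1}=-\frac{L_{j,j-1}h_j(x)}{p_j\|a_j\|^2}+o(\delta).
\end{equation}
By Lemma~\ref{run}(b) the first relation persists through the cycle.

In both cases the cycle stays away from $0$, so it is finite by Theorem~\ref{thm:up}. At $x'$ an index $l\ge j$ is selected. Hence $\|f(x')\|\le C\delta^{p_j}$ and $d_{j-1}(x')=o(\delta)$. The formulas for $h_j(x')$ follow.

In the pure case, let $x''$ be the first point after $x$ at which the step has level at least $j-1$. By Lemma~\ref{run}(b) the second relation in \eqref{kick} still holds at $x''$, so $d_{j-1}(x'')\asymp\delta$. Thus $x''\ne x'$, and the step at $x''$ has level $j-1$ and size $\asymp\delta$.
\end{proof}

We now follow the first two equations closely. Write $F=f_2$ and $t=f_1/f_2$.

\begin{lemma}\label{two}
{\rm(a)} A step with block $\{2\}$ starting at $x$ is followed by $\lceil\log_2q\rceil$ steps with block $\{1\}$. These lead to a point $\hat x$ with
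\[
|t(\hat x)|=T+o(1),\qquad h_2(\hat x)=(1-\gamma_2/q+o(1))\,h_2(x).
\]
{\rm(b)} A step with block $\{1,2\}$ has length $\asymp|F|$ and produces the values
\begin{equation}\label{one}
F_+=(1+o(1))F,\qquad t_+=-1/t+O(F).
\end{equation}
Two consecutive steps with this block produce
\begin{equation}\label{drift}
t_{++}=t+\kappa F\,\frac{(1+t^2)^3}{t^2}+o(F).
\end{equation}
\end{lemma}
\begin{proof}
(a) Let $\delta=|h_2(x)|$ and $b=-a_1^Ta_2/(q\|a_2\|^2)\ne0$. After the first step, $h_1=(b+o(1))h_2(x)$. By Taylor's formula, a step with block $\{1\}$ replaces $h_1$ by $(\kappa+o(1))h_1^2$. After $i$ such steps, with $i$ bounded,
\[
\kappa h_1=(1+o(1))\,(\kappa b\,h_2(x))^{2^i}.
\]
By Lemma~\ref{cycle} all other residuals are $O(\delta^q)$. So the next block is $\{1\}$ as long as $2^i<q$. For $i\ge1$ we have $h_1=o(\delta)$, and the first relation in \eqref{kick} gives the stated value of $h_2$. At the first $i$ with $2^i\ge q$, the ratio $|h_1/h_2^q|$ is $o(1)$ if $2^i>q$. If $2^i=q$, it is $|\kappa|^{q-1}|b/(1-\gamma_2/q)|^q+o(1)$. In both cases it is $T+o(1)$.

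(b) Here $|t|\asymp1$ and $\nabla f_2=o(1)$. Hence $f'^T\eta=F(ta_1+o(1))$ and
\[
\Delta=-F\,(t+1/t)\,a_1/\|a_1\|^2+o(F).
\]
Let $\ell_i=f_i+\nabla f_i^T\Delta$. Then $\ell_2=(1+o(1))F$, and \eqref{iter} gives the exact identity $f_1\ell_1+f_2\ell_2=0$, that is, $\ell_1+\ell_2/t=0$. Put $\kappa_i=a_1^T\nabla^2f_i(0)a_1/(2\|a_1\|^4)$, so that $\kappa_1=\kappa$. By Taylor's formula the new residuals are
\[
f_i^+=\ell_i+\kappa_iF^2(t+1/t)^2+o(F^2)\qquad(i=1,2).
\]
Consequently
\[
t_++\frac1t=\frac{f_1^++f_2^+/t}{f_2^+}=F\Bigl(t+\frac1t\Bigr)^2\Bigl(\kappa+\frac{\kappa_2}{t}\Bigr)+o(F),
\]
which proves \eqref{one}. Inverting this relation, and then applying it to the second step, we find
\begin{align*}
-1/t_+&=t+F(t+1/t)^2(\kappa t^2+\kappa_2t)+o(F),\\
t_{++}+1/t_+&=F(t+1/t)^2(\kappa-\kappa_2t)+o(F).
\end{align*}
In the sum of these two lines the terms with $\kappa_2$ cancel, and \eqref{drift} remains.
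\end{proof}

\begin{lemma}\label{trap}
Let the root be resonant. Suppose that a step with block $\{2\}$ and size $\delta$ starts at a point where $f_l=O(\delta^{q+1})$ for all $l\ge3$. Then at least $c\,\delta^{-q}$ consecutive steps starting from $\hat x$ have block $\{1,2\}$.
\end{lemma}
\begin{proof}
Suppose that the first $k$ steps from $\hat x$ have this block, where $0\le k\le c_0\delta^{-q}$. By Lemma~\ref{run}(a) the points stay within $C\delta$ of the start. At all of them, therefore, $|F|\le C\delta^q$ and $f_l=O(\delta^{q+1})$ for $l\ge3$; here we use $p_l\ge q+1$.

The squared step lengths add up to at most $Cc_0\delta^q\le Cc_0\delta^2$. For small $c_0$, Lemma~\ref{run}(c) gives $d_2\asymp\delta$ at the current point. By \eqref{one}, each step changes $\bigl|\log|t|\bigr|$ by $O(\delta^q)$, so at the current point
\[
\bigl|\log|t|\bigr|\le|\log T|+o(1)+Cc_0 .
\]
For small $c_0$ this keeps $t^2$ in a fixed compact subset of $(\varrho_*,1/\varrho_*)$. Together with $d_2\asymp\delta$ it gives $|f_2|\asymp\delta^q$, so the residuals with $l\ge3$ are $o(f_2)$. The next block is therefore $\{1,2\}$ again, and the lemma follows by induction on $k$.
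\end{proof}

\begin{theorem}\label{thm:res}
Let $x_*$ be a root of type $(1,q)$ with $q\ge2$, $a_1^Ta_2\ne0$ and $\kappa\ne0$. Run MRNABK with threshold $\varrho\in(0,1]$ from a nonexceptional point close enough to $x_*$.
\begin{itemize}
\item[\rm(i)] If $q$ is a power of two and $\varrho<T^2<1/\varrho$, then $\|x_k-x_*\|=\Theta(k^{-1/q})$ and $N(\eps)=\Theta(\eps^{-q})$.
\item[\rm(ii)] If $T^2\notin[\varrho,1/\varrho]$, in particular if $q$ is not a power of two, then $N(\eps)=\Theta(\log(1/\eps))$.
\end{itemize}
\end{theorem}
\begin{proof}
Call a maximal run of steps with block $\{1,2\}$ a \emph{zigzag}. We first show that a zigzag starting at norm $R$ has at most $CR^{-q}$ steps and stays at norm $\asymp R$.

At each of its steps, $|t_k|\asymp1$ and $\|\Delta_k\|\asymp|F_k|\asymp\|x_k\|^q$. By \eqref{one}, $F_k$ has constant sign and consecutive values are comparable. By \eqref{drift}, every second value of $t_k$ moves in a fixed direction by at least $c|F_k|$. Since $t_k$ is bounded,
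\begin{equation}\label{sumF}
\sum_k|F_k|\le C
\end{equation}
over the zigzag. Divide the zigzag into phases, as in the proof of Theorem~\ref{thm:up}. By Lemma~\ref{fejer}, a complete phase with initial norm $R'$ has $\sum\|\Delta_k\|^2\ge cR'^2$. In that phase $\|\Delta_k\|^2\le CR'^2|F_k|$, because $q\ge2$. So each complete phase contributes at least $c$ to \eqref{sumF}, and there are at most $C$ phases. As each step changes the norm by a factor $1+o(1)$, the norm stays $\asymp R$. Now \eqref{sumF} bounds the number of steps by $CR^{-q}$.

Next, suppose that the block is $\{1\}$ at a point with $|t|\asymp1$. The step gives $f_1=O(F^2)$ and changes $F$ by a factor $1+o(1)$, so the following block is $\{2\}$. By \eqref{one}, $|t|\asymp1$ at the end of a zigzag. Every zigzag is therefore followed by the block $\{2\}$, either at once or after one step. Since $x_0$ is nonexceptional, the block $\{2\}$ occurs at least once.

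In case (ii), the block at the point $\hat x$ of Lemma~\ref{two}(a) is $\{2\}$ if $T^2<\varrho$. If $T^2>1/\varrho$, it is $\{1\}$ and the next one is $\{2\}$. From the first block $\{2\}$ on, the iteration thus consists of pure $2$-cycles of bounded length. Each of them multiplies the size by $1-\gamma_2/q+o(1)$, where $1/2\le1-\gamma_2/q<1$. With \eqref{mono} this proves (ii).

In case (i), let $k_1<k_2<\cdots$ be the times at which the block is $\{2\}$, and let $\delta_1,\delta_2,\dots$ be the sizes of these steps. By Lemma~\ref{trap} and the bound on zigzags, this sequence is infinite, and
\[
k_{i+1}-k_i\asymp\delta_i^{-q},\qquad \delta_{i+1}\ge c\,\delta_i .
\]
At $\hat x$ and at $x_{k_{i+1}}$ we have $h_1=o(h_2)$, so the norm is $(1+o(1))|h_2/L_{22}|$ at both points. Hence \eqref{mono} and Lemma~\ref{two}(a) give $\delta_{i+1}\le(1-\gamma_2/q+o(1))\delta_i$. Summing a geometric series, we get $k_i\asymp\delta_i^{-q}\asymp\|x_{k_i}\|^{-q}$ for large $i$. By \eqref{mono} the same relation holds at the times in between.
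\end{proof}

\begin{remark}
Since $\|f(x)\|\ge c\|x\|^q$, with the same order attained at the times $k_i$, case (i) needs $\Theta(1/\mathrm{tol})$ iterations to reach $\|f\|\le\mathrm{tol}$. On the same system, steps (W) and (P) and the single-row method converge linearly, by Theorem~\ref{thm:poly}.
\end{remark}

For $n=2$, NGABK has $\varrho_*=1$ and no root is resonant. For $n\ge3$ we have $\varrho_*\le4/5$, and the resonance affects both methods.

\begin{theorem}\label{thm:dim}
Let $n\ge3$. Let $x_*$ be a root of type $p$ that satisfies \eqref{H} and is resonant for NGABK or for MRNABK. Put
\[
\beta=\min\Bigl\{p_2,\ \min_{3\le j\le n}2\Bigl(\frac{p_j}{p_{j-1}}-1\Bigr)\Bigr\}>0 .
\]
From every nonexceptional point close enough to $x_*$, that method has $N(\eps)=\Omega(\eps^{-\beta})$. With step {\rm(W)} or {\rm(P)} in place of {\rm(A)}, the same selection rule gives $N(\eps)=O(\log^{n-1}(1/\eps))$.
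\end{theorem}
\begin{proof}
The last statement is Theorem~\ref{thm:poly}. Since $p_2\le2(p_2-1)$, we have $\beta\le2(p_j/p_{j-1}-1)$ for every $j\ge2$.

Consider at most $c_0\delta^{-\beta}$ consecutive mixed $j$-cycles, the first of size $\delta$. By Lemma~\ref{run}(a) all have size $O(\delta)$. By Lemma~\ref{cycle}(a) their squared step lengths add up to at most $Cc_0\delta^2$. For small $c_0$, Lemma~\ref{run}(c) shows that
\begin{equation}\label{idle}
d_j\asymp\delta\quad\text{at the end of these cycles.}
\end{equation}

We claim that a pure $j$-cycle of size $\delta$ with $j\ge3$ has at least $c\,\delta^{-\beta}$ steps. By Lemma~\ref{cycle} it ends with a sequence of $(j-1)$-cycles. The first has size $\asymp\delta$, and after the last we have $d_{j-1}=o(\delta)$. By \eqref{idle}, either this sequence begins with at least $c\,\delta^{-\beta}$ mixed cycles, or it contains a pure cycle of size $\asymp\delta$. In the first case the claim holds. In the second case it follows by induction if $j>3$. If $j=3$, Lemma~\ref{cycle} gives $f_l=O(\delta^{p_3})=O(\delta^{q+1})$ for $l\ge3$. Then Lemma~\ref{trap} yields $c\,\delta^{-q}\ge c\,\delta^{-\beta}$ steps of level $2$, all within the $3$-cycle. This proves the claim.

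Since $x_0$ is nonexceptional, Lemma~\ref{cycle} shows that the iteration is eventually an infinite sequence of $n$-cycles. Their sizes tend to zero, and each is at least one third of the previous one. So for every small $\delta$ some $n$-cycle has size in $[\delta/3,\delta]$.

Starting there, we meet either $c\,\delta^{-\beta}$ consecutive mixed cycles or a pure cycle of size $\asymp\delta$. By \eqref{idle}, the claim and Lemma~\ref{cycle}(b), in both cases there is $k\ge c\,\delta^{-\beta}$ with $\|x_k\|\ge c\,\delta$. Take $\delta=3\eps/c$. Then \eqref{mono} gives $N(\eps)>k$.
\end{proof}

Finally we drop \eqref{H} and show that the exponent in Theorem~\ref{thm:up} cannot be lowered.

\begin{theorem}\label{thm:sharp}
Let $1\le m<q$ be integers, let $K=2m-1$, and let
\[
f(u,u',v_1,\dots,v_K)=(u^m,\,u'^m,\,v_1^q,\dots,v_K^q)^T .
\]
For every $\varrho\in(0,1)$ there are starting points arbitrarily close to $0$ from which NGABK and MRNABK both have $N(\eps)=\Theta(\eps^{-2(q/m-1)})$.
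\end{theorem}
\begin{proof}
Consider points with $u'=0$ and $v_1=\dots=v_K=v>0$, and put $t=|u|^m/v^q$ and $b=2(q/m-1)$. If $\sigma>0$ is small and $t\in J_0=[1-\sigma,1+\sigma]$, both methods select exactly the $K+1$ nonzero residuals. With $\mu=u^2/v^2=t^{2/m}v^b$, the step \eqref{iter} preserves the form of the point and gives
\[
u_+=u\Bigl(1-\frac{mt^2(t^2+K)}{m^2t^4+Kq^2\mu}\Bigr),\qquad
v_+=v(1-\nu),\qquad \nu=\frac{q\mu(t^2+K)}{m^2t^4+Kq^2\mu}.
\]
Let $v^{[k]}$ be the value of $v$ after $k$ steps, with $v^{[0]}$ small. As long as $t$ stays in $J_0$ we have $\nu\asymp v^b$, hence $v_+^{-b}-v^{-b}\asymp1$ and
\begin{equation}\label{slow}
(v^{[k]})^{-b}\asymp(v^{[0]})^{-b}+k .
\end{equation}
The norm of the iterate is $\asymp v$. So it suffices to find $t_0$ such that all $t_k$ lie in $J_0$.

If $m=1$, the formulas give $t\,t_+=(1-q\nu)(1-\nu)^{-q}=1+O(\nu^2)$. By \eqref{slow}, $\sum_k\nu_k^2\le C(v^{[0]})^b$. Thus $\bigl|\log t_k\bigr|$ changes by an arbitrarily small total amount, and $t_0=1$ works.

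If $m\ge2$, then as $v\to0$ the value $t_+$ converges uniformly on $J_0$ to
\[
\Phi(t)=t\Bigl(\frac{t^2+K}{mt^2}-1\Bigr)^m,\qquad \Phi(1)=1,\quad\Phi'(1)=1-2K\le-5 .
\]
For small $\sigma$ and all small $v$, it follows that $t=1-\sigma$ gives $t_+>1+\sigma$ and that $t=1+\sigma$ gives $t_+<1-\sigma$. Fix $v^{[0]}$. Suppose that $J_k$ is a closed interval of values $t_0$ on which $t_0,\dots,t_k$ lie in $J_0$, and which $t_k$ maps onto $J_0$. Then $t_{k+1}$ is continuous on $J_k$ and its range contains $J_0$. So it maps some closed interval $J_{k+1}\subseteq J_k$ exactly onto $J_0$. Any $t_0\in\bigcap_kJ_k$ works.
\end{proof}

\begin{remark}
The relation $t_+\approx-1/t$ is the two-step oscillation familiar from steepest descent \cite{Ak}. In Theorem~\ref{thm:sharp} with $m=1$ the simple equation is linear, and the oscillation lasts forever. In Theorem~\ref{thm:res} the second derivative $\kappa$ both leads the iterates into the oscillation and, by \eqref{drift}, drives them out of it. This is why the exponent there is $q$ and not $2(q-1)$.
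\end{remark}

\section{Examples}\label{s6}
The statements below are consequences of the theorems, not numerical observations. Starting points are assumed close to the root.

\begin{example}
The singular Broyden problem used in \cite{LBXL} is $f_i=h_i^2$ with
\[
h_i(u)=(3-2u_i)u_i-u_{i-1}-2u_{i+1}+1,\qquad u_0=u_{n+1}=0 .
\]
At a root with negative components, $h'$ is strictly diagonally dominant, so the root has type $(2,\dots,2)$. By Theorem~\ref{thm:up}, NGABK and MRNABK converge linearly to it, although the Jacobian of $f$ vanishes there.
\end{example}

\begin{example}\label{ex2}
Let $\kappa>0$, $q\ge2$ and
\[
f(u)=\bigl(u_1+\kappa u_1^2,\ (u_1+u_2)^q\bigr)^T .
\]
Steps on the first equation do not change $u_2$, so all exceptional points lie on the line $u_2=0$. Here $\gamma_2=1/2$, and $T=\kappa^{q-1}/(2q-1)^q$ when $q$ is a power of two.

Take $\kappa=19$ and the value $\varrho=0.1$ used in \cite{LBXL}. Then $T^2\approx4.46,\ 8.16,\ 0.122$ for $q=2,4,8$, and $T<1/31$ for $q\ge16$. From every starting point with $u_2\ne0$, MRNABK therefore needs $\Theta(\eps^{-q})$ iterations for $q=2,4,8$, and converges linearly for every other $q\ge2$. For $\kappa=9$ and $q=2$ we have $T=1$, and no threshold $\varrho\in(0,1)$ avoids the slow rate.
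\end{example}

\begin{example}
For $n\ge3$ let
\[
h_1=u_1+9u_1^2,\qquad h_j=u_{j-1}+u_j\quad(2\le j\le n),\qquad p_j=2^{j-1}.
\]
Then \eqref{H} holds, $T=1$ and $\beta=2$. From every starting point with $u_n\ne0$, NGABK and MRNABK with any $\varrho\in(0,1)$ need $\Omega(\eps^{-2})$ iterations. RB-CNK and RD-CNK need $O(\log^{n-1}(1/\eps))$. For fixed $p$ and $\varrho$, the hypotheses of Theorem~\ref{thm:dim} survive all small $C^2$ perturbations of $h$. So the separation persists under such perturbations, for all nonexceptional starting points.
\end{example}

\section{Conclusion}\label{s7}
At roots of type $p$, the local linear convergence of NGABK and MRNABK extends to equal multiplicities. For unequal ones the best general bound in terms of $p_1$ and $p_n$ is $O(\eps^{-2(p_n/p_1-1)})$. Through a resonance at powers of two, a power law also occurs for an open set of maps $h$ and all nonexceptional starting points. Its cause is that the averaged step is only as long as the smallest $|h_i|$ in the block. Normalizing the weights, as in (W), restores a polylogarithmic bound without a pseudoinverse and uses only the selected rows of the Jacobian. We have not settled the boundary cases $T^2\in\{\varrho,1/\varrho\}$ of Theorem~\ref{thm:res}, and we do not claim that the exponent in Theorem~\ref{thm:dim} is sharp.

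\end{document}
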